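# On the onset of chaos in singularly perturbed systems that lose their matrix cone of rank two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study singularly perturbed systems that have a contracting fast subsystem and are described by norm bounds on the blocks of their Jacobian. From these bounds we compute a number $\varepsilon^*$. For $\varepsilon\le\varepsilon^*$, every system with $k$ slow variables that obeys the bounds is monotone with respect to an explicit matrix cone of rank $k$, and for $k=2$ it has the Poincaré–Bendixson property. Our main result is the converse. For every $\varepsilon>\varepsilon^*$ we construct a smooth dissipative system with two slow variables that obeys the same bounds, has a topological horseshoe, and has a positive Lyapunov exponent on an open set of initial states. Thus, for such bounds, chaos becomes possible exactly when the matrix cone is lost. In particular, a planar vector field with Lipschitz constant $L$ can be made chaotic by an inertia $\varepsilon$ if and only if $\varepsilon L>1/4$, and by a delay $\varepsilon$ if and only if $\varepsilon L>1/e$.

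## I. Introduction

Invariant cones are a basic tool for showing that a high-dimensional system behaves like a low-dimensional one. A closed set $C\subset\mathbb R^n$ is a *cone of rank $k$* if it is invariant under multiplication by real scalars and the largest subspace that it contains has dimension $k$ [1]. A system is *monotone* with respect to (w.r.t.) $C$ if the difference of two solutions cannot leave $C$. It is *strongly monotone* if a nonzero difference in $C$ moves at once into the interior of $C$.

For example, let $P$ be symmetric and nonsingular with $k$ negative eigenvalues. Then $C_P^-:=\{u:u^{\mathsf T}Pu\le0\}$ is a *matrix cone of rank $k$*. Suppose that the Jacobian $J$ of a system satisfies
$$PJ+J^{\mathsf T}P\preceq-2\lambda P-\sigma I \tag{1}$$
on a convex state-space, with $\lambda>0$ and $\sigma\ge0$. Then the system is monotone w.r.t. $C_P^-$. If $\sigma>0$, it is strongly monotone and is called *$k$-dominant* [2].

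R. A. Smith [3], [4] showed that (1) with $k=2$ and $\sigma>0$ implies the *Poincaré–Bendixson property*: an $\omega$-limit set of a bounded solution that contains no equilibrium is a closed orbit. Sanchez [5] and Feng, Wang and Wu [6] obtained partial and generic versions for general cones of rank two. Recently, Cheng, Zhang and Zhou [7] deduced zero entropy from nested cones and a transversality condition.

Models with few variables are often obtained by discarding fast dynamics, so it is important to know whether these conclusions survive when the fast dynamics are restored. Wang and Sontag [8] proved that generic convergence survives. Niu and Xie [9] did the same for the generic Poincaré–Bendixson property. Ofir, Lorenzetti and Margaliot [10], whose paper is our starting point, addressed the inheritance of dominance itself. They used a block-diagonal matrix and a time-varying decoupling transformation.

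These results concern a sufficiently small perturbation parameter $\varepsilon$, and they leave two questions open. How small must $\varepsilon$ be? And is the cone the reason for the simple behavior, or only a convenient certificate? Inequality (1) constrains every pair of solutions, including pairs that never recur. One might therefore expect the Poincaré–Bendixson property to persist well after the cone is gone.

Sharp constants are known for the cone and for the associated invariant manifold. Examples are the spectral gap condition of Miklavčič [11] and Romanov [12], the constant $1/4$ for overdamped second-order systems (see, e.g., [13]), and the constant $1/e$ of Ryabov and Driver for small delays (see [14]). Eden, Kalantarov and Zelik [15] constructed very irregular attractors for parabolic equations without a spectral gap. Buzzi, Crovisier and Fisher [16] created entropy by unrestricted $C^1$ perturbations of diffeomorphisms that have no dominated splitting. To the best of our knowledge, none of the above constants was known to be sharp for the Poincaré–Bendixson property.

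Here, we answer both questions for systems described by an irreducible matrix of gain bounds. Theorem 5 gives a block-diagonal matrix cone, in the original coordinates, for all $\varepsilon\le\varepsilon^*$. For $\varepsilon<\varepsilon^*$ this is a small-gain argument of a familiar kind. The main contribution is Theorem 6: with two slow variables, the same bounds allow chaos for every $\varepsilon>\varepsilon^*$, and the chaos is seen on an open set of initial states. Consequently, no criterion that uses only these bounds can improve on the matrix cone. Theorem 9 gives the same dichotomy for distributed delays.

The mechanism is as follows. Beyond the threshold, two parallel streams of solutions can be driven to the same value of the slow variable. The full gain is needed only in the gap between the streams, and along the streams the slow vector field can have an arbitrarily small Jacobian. We split a band of solutions at a saddle, stretch it, and merge its two halves. This reproduces the geometric Lorenz model [17].

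The next section describes the systems and some preliminary results. Section III contains the main results, and Section IV concludes.

We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for induced norms. We write $v\gg0$ if all entries of $v$ are positive. A square matrix is *Metzler* if its off-diagonal entries are nonnegative. The flow or semiflow of a system is denoted by $\Phi_t$.

## II. Preliminaries

### A. Singularly Perturbed Systems with Gain Bounds

Consider the system
$$\dot x=f(x,z),\qquad \varepsilon\dot z_i=g_i(x,z),\quad i=1,\dots,m, \tag{2}$$
where $x\in\mathbb R^k$, $z_i\in\mathbb R^{n_i}$, and $f,g_i$ are $C^1$. The state-space $\Omega$ is closed, convex and forward invariant. Fix a number $a\ge0$, nonnegative vectors $b,c\in\mathbb R^m$, and a Metzler matrix $M\in\mathbb R^{m\times m}$.

**Assumption 1.** On $\Omega$ we have
$$\Big\|\frac{\partial f}{\partial x}\Big\|\le a,\quad \Big\|\frac{\partial f}{\partial z_j}\Big\|\le b_j,\quad \Big\|\frac{\partial g_i}{\partial x}\Big\|\le c_i,\quad \Big\|\frac{\partial g_i}{\partial z_j}\Big\|\le M_{ij}\ \ (i\ne j),$$
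and the symmetric part of $\partial g_i/\partial z_i$ is at most $M_{ii}I$.

**Assumption 2.** The matrix $M$ is Hurwitz, and $\begin{bmatrix}a&b^{\mathsf T}\\c&M\end{bmatrix}$ is irreducible.

That $M$ is Hurwitz is the standard network condition for contraction of the fast subsystem [18]. Irreducibility means that every fast block is affected by $x$ and affects $x$, possibly through other blocks.

Let $h(s):=b^{\mathsf T}e^{Ms}c$, and define
$$\Gamma(r):=a+\int_0^\infty h(s)e^{rs}\,ds,\qquad \varepsilon^*:=\max_{r>0}\frac{r}{\Gamma(r)}. \tag{3}$$
Let $-\alpha$ be the largest real part of an eigenvalue of $M$. For $r<\alpha$ we have $\Gamma(r)=a-b^{\mathsf T}(M+rI)^{-1}c$.

By irreducibility, $e^{Ms}c\gg0$ and $e^{M^{\mathsf T}s}b\gg0$ for $s>0$. Hence $h(s+2)$ is at least a positive constant times the sum of the entries of $e^{Ms}$, and this sum is at least $e^{-\alpha s}$. Thus $\Gamma(r)\to\infty$ as $r\uparrow\alpha$, and $\Gamma(r)=\infty$ for $r\ge\alpha$. The maximum in (3) is therefore attained at some $r^*\in(0,\alpha)$.

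### B. Simple and Chaotic Dynamics

The next result is a version of the cone and squeezing argument from the theory of inertial manifolds [19]. We include a proof because we need it for cones that are not strictly invariant.

**Lemma 3.** *Let $\Phi$ be a continuous semiflow on a closed subset of a Banach space. Let $\pi$ be a bounded linear map into $\mathbb R^k$ such that $\frac{d}{dt}\pi\Phi_t(u)=f(\Phi_t(u))$, with $f$ Lipschitz. Suppose that there are a closed cone $C=-C$ and constants $K,\gamma>0$ such that $\|u\|\le K|\pi u|$ on $C$, and*
$$\Phi_t(u)-\Phi_t(\tilde u)\notin C\ \Longrightarrow\ \|\Phi_s(u)-\Phi_s(\tilde u)\|\le Ke^{-\gamma s}\|u-\tilde u\|\ \text{ for all } s\in[0,t]. \tag{4}$$
*Then:*

1. *$\pi$ conjugates every compact invariant set to an invariant set of a Lipschitz vector field on $\mathbb R^k$;*
2. *if a solution $u(t)$ is precompact and Lipschitz in $t$, then $\pi$ conjugates its $\omega$-limit set to an $\omega$-limit set of such a vector field.*

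*Proof.* Call a set *ordered* if the difference of any two of its points lies in $C$. On a closed, ordered, forward invariant set, $\pi$ has a Lipschitz inverse. Extending $f\circ\pi^{-1}$ to a Lipschitz field on $\mathbb R^k$ gives a conjugacy. A compact invariant set is ordered, as one sees by applying (4) to preimages of two of its points and letting $t\to\infty$. This proves 1).

Let $Z$ be the $\omega$-limit set of $u(t)$. If some tail $\{u(t):t\ge t_0\}$ is ordered, then so is its closure, and 2) follows. Otherwise there are $t_j\to\infty$ and $s_j>0$ with $u(t_j+s_j)-u(t_j)\notin C$. By (4),
$$\|u(t+s_j)-u(t)\|\le K'\min\{1,s_j\}\,e^{-\gamma t}\quad\text{for } 0\le t\le t_j.$$
Let $l_j:=\lceil t_j/(2s_j)\rceil$. Summing a geometric series gives $\|u(t+l_js_j)-u(t)\|\le K''e^{-\gamma t}$ for $t\le t_j/2$, with $K''$ independent of $j$.

Since $l_js_j\to\infty$, a subsequence of $u(l_js_j)$ converges to some $\bar u\in Z$, and then $\|\Phi_t(\bar u)-u(t)\|\le K''e^{-\gamma t}$ for all $t\ge0$. Thus $Z$ is the $\omega$-limit set of a solution that lies in the ordered set $Z$. ∎

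For $k=2$, Lemma 3 gives the Poincaré–Bendixson property. It also gives zero topological entropy on compact invariant sets, since flows on surfaces have zero entropy [20]. We use the following opposite notion.

**Definition 4.** A system is *chaotic* if both of the following hold.

- **(C1)** It has a compact forward invariant set without equilibria that has positive topological entropy, contains infinitely many closed orbits, and contains an $\omega$-limit set that is not a closed orbit.
- **(C2)** There are a nonempty open set $\mathcal U$ and $\chi>0$ such that, for every $u\in\mathcal U$, the solution from $u$ is bounded and $\liminf_{t\to\infty}t^{-1}\log\|D\Phi_t(u)\|\ge\chi$.

### C. Linear Fast Dynamics as a Filter

In the fast time $\tau=t/\varepsilon$, our chaotic systems have the form
$$x'=F(y),\qquad x,y\in\mathbb R^2, \tag{5}$$
where $y$ is the output of a linear time-invariant filter that acts on each coordinate of $x$ separately. We treat two filters together.

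(i) The filter is $z'=cx+Mz$, $y=ax+b^{\mathsf T}z$, where Assumption 2 holds and $\Gamma(0)=1$. Let $w:=z+M^{-1}cx$, so that $y=x+b^{\mathsf T}w$ and $w'=Mw+M^{-1}cx'$. Let $\nu$ be the measure with mass $a$ at $0$ and density $h$ on $(0,\infty)$.

(ii) The filter is $y(\tau)=\int x(\tau-s)\,d\nu(s)$, where $\nu$ is a probability measure on $[0,1]$ that is not concentrated at $0$. Let $w(\tau)$ be the function $s\mapsto x(\tau-s)-x(\tau)$ on $[0,1]$, and let $|w|$ be its Lipschitz constant.

In both cases the state is $(x,w)$ and $\nu$ is a probability measure. We set $\Gamma(r):=\int e^{rs}d\nu(s)$ and $\varepsilon^*:=\max_{r>0}r/\Gamma(r)$, in agreement with (3). If $w(0)=0$ and $x$ is extended by a constant to $\tau<0$, then $y(\tau)=\int x(\tau-s)\,d\nu(s)$.

There are constants $K,\gamma>0$ such that
$$|y-x|\le K|w|,\qquad |w(\tau)|\le Ke^{-\gamma\tau}|w(0)|+K\sup_{0\le s\le\tau}e^{-\gamma(\tau-s)}|x'(s)|. \tag{6}$$
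These bounds also hold for each coordinate separately. Finally, the balls $\{|w|\le\text{const}\}$ are convex and compact, in case (ii) for the supremum norm.

## III. Main Results

### A. A Matrix Cone up to the Threshold

Define
$$v:=-(M+r^*I)^{-1}c,\qquad \tilde v:=-(M^{\mathsf T}+r^*I)^{-1}b,\qquad d_i:=\tilde v_i/v_i.$$
Since $v=\int_0^\infty e^{r^*s}e^{Ms}c\,ds$, we have $v\gg0$. Likewise $\tilde v\gg0$.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold and that $\varepsilon\le\varepsilon^*$. Let*
$$\mathcal P:=\operatorname{diag}(-I_k,\ \varepsilon d_1I_{n_1},\dots,\varepsilon d_mI_{n_m}),\qquad\lambda:=r^*/\varepsilon.$$
*Then (2) satisfies (1) with $P=\mathcal P$ and $\sigma\ge0$, and with $\sigma>0$ if $\varepsilon<\varepsilon^*$. The $\omega$-limit set of any bounded solution is conjugate to an $\omega$-limit set of a Lipschitz vector field on $\mathbb R^k$. For $k=2$, the system has the Poincaré–Bendixson property and zero entropy on every compact invariant set.*

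*Proof.* Let $(\xi,\zeta)$ be the difference of two solutions, or a solution of the variational equation. Since $\Omega$ is convex, $(\xi,\zeta)$ solves a linear system whose blocks obey the bounds in Assumption 1. Let $s:=|\xi|$, $\rho:=(|\zeta_i|)_{i=1}^m$ and $D:=\operatorname{diag}(d_i)$. Let $W:=\varepsilon\rho^{\mathsf T}D\rho$, so that $V:=W-s^2$ is the quadratic form of $\mathcal P$. Then
$$\tfrac12\dot W\le B(s,\rho):=\rho^{\mathsf T}D(cs+M\rho),$$
$$\tfrac12\dot V+\lambda V\le Q(s,\rho):=B(s,\rho)+s(as+b^{\mathsf T}\rho)+\lambda V. \tag{7}$$
With $\tilde M:=M+r^*I$, the matrix of the form $2Q$ is
$$\mathsf Q=\begin{bmatrix}2(a-\lambda)&(b+Dc)^{\mathsf T}\\ b+Dc& D\tilde M+\tilde M^{\mathsf T}D\end{bmatrix}.$$
It is symmetric, Metzler and irreducible. Since $Dv=\tilde v$, it maps the positive vector $\mathsf v:=(1,v)$ to $(2\Gamma(r^*)-2\lambda,\,0)$. Also $\Gamma(r^*)=r^*/\varepsilon^*\le\lambda$. The identity
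$$\mathsf u^{\mathsf T}\mathsf Q\mathsf u=\sum_i(\mathsf Q\mathsf v)_i\frac{\mathsf u_i^2}{\mathsf v_i}-\sum_{i<j}\mathsf Q_{ij}\mathsf v_i\mathsf v_j\Big(\frac{\mathsf u_i}{\mathsf v_i}-\frac{\mathsf u_j}{\mathsf v_j}\Big)^2$$
now shows that $Q\le0$, that $Q$ can vanish only at multiples of $\mathsf v$, and that $Q$ is negative-definite if $\varepsilon<\varepsilon^*$. This proves (1).

It remains to verify (4) for $C=C_{\mathcal P}^-$ and $\pi(x,z)=x$. If $V(t)>0$, then $V>0$ on $[0,t]$ by (7). Consider a nonzero pair $(s,\rho)$ with nonnegative entries and $V\ge0$. In the expression
$$B=Q-s(as+b^{\mathsf T}\rho)-\lambda V$$
all three terms are nonpositive. If $Q=0$, then $(s,\rho)$ is a positive multiple of $\mathsf v$, and the second term is negative. Hence $B<0$.

By homogeneity and compactness, $B\le-\gamma W$ on this set for some $\gamma>0$. Thus $W$ decays exponentially on $[0,t]$, and so does $s^2<W$. Lemma 3 completes the proof. ∎

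### B. Chaos beyond the Threshold

We can now state the main result.

**Theorem 6.** *Suppose that Assumption 2 holds and that $\varepsilon>\varepsilon^*$. There is a smooth map $\varphi:\mathbb R^2\to\mathbb R^2$, with $\|D\varphi\|\le1$, such that the system*
$$\dot x=\varphi\Big(ax+\sum_jb_jz_j\Big),\qquad\varepsilon\dot z_i=c_ix+\sum_jM_{ij}z_j,\qquad x,z_i\in\mathbb R^2, \tag{8}$$
*is chaotic. This system satisfies Assumption 1 on the whole space, and all its solutions enter a compact, convex, forward invariant set. The initial states in $\mathcal U$ whose solutions converge to an equilibrium or to a closed orbit form a meager set of measure zero.*

By Smith's theorem and (C1), system (8) cannot be $2$-dominant w.r.t. any matrix.

**Remark 7.** Theorems 5 and 6 hold for each fixed $\varepsilon$ and for arbitrary data. They therefore also cover systems in which some contracting blocks $z_i$ are slow: multiply the corresponding $g_i$, and the corresponding rows of $c$ and $M$, by $\varepsilon$. In this case the reduced model has more than two variables.

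Theorem 6 follows from the next result.

**Proposition 8.** *Consider either filter from Section II-C, and let $L>\varepsilon^*$. For every sufficiently small $\mu>0$ there is a smooth map $F$, with $\|DF\|\le L$ and $F(y)=-\mu y$ outside a compact set, such that (5) is chaotic.*

*Proof.* The proof has six steps.

**Step 1: Merging two solutions.** Fix $L_1\in(\varepsilon^*,L)$. Consider the scalar equation $x'=-L_1y$, with $x=1$ for $\tau\le0$ and $w(0)=0$. We claim that $x$ has a zero. This is a classical oscillation argument (cf. [21]).

Suppose not. Then $x$ is positive and nonincreasing. Choose $s_0>0$ such that $\nu_0:=\nu([2s_0,\infty))>0$. Then
$$x(\tau)\ge L_1\int_\tau^{\tau+s_0}y(s)\,ds\ge L_1s_0\nu_0\,x(\tau-s_0).$$
Hence $\varrho:=-x'/x$ has bounded integrals over intervals of length $s_0$, so $r:=\liminf_{\tau\to\infty}\varrho(\tau)$ is finite. For large $\tau$ we have
$$\varrho(\tau)=L_1\int \frac{x(\tau-s)}{x(\tau)}\,d\nu(s),\qquad \frac{x(\tau-s)}{x(\tau)}=\exp\int_{\tau-s}^\tau\varrho.$$
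Fatou's lemma gives $r\ge L_1\Gamma(r)$. This contradicts $L_1>\varepsilon^*$.

Let $\tau_0$ be the first zero of $x$. On $[0,\tau_0]$ the function $U_0:=L_1y$ is continuous and positive, and its integral is one. Given $\eta\in(0,1/2)$, choose a smooth $U$ with support in $(0,\tau_0)$ such that
$$0\le U\le(1+\eta)U_0,\qquad \int U=1,\qquad \int_0^{\tau_0}|U-U_0|\le\eta.$$
Let $y^0$ be the output of the filter for the input $1-\int_0^\tau U$. Then $|y^0-y|\le\eta$ on $[0,\tau_0]$. Fix $\eta$ so small that, on this interval, $y^0>0$ and $(1+2\eta)U\le L_2y^0$ for some $L_2<L$.

Choose a smooth, odd, compactly supported function $S$ with $S=1$ on $[1-\eta,1+\eta]$ and $|S'|\le1+2\eta$. Define
$$\phi^0(\tau,y):=-U(\tau)\,S\big(y/y^0(\tau)\big),\qquad \delta:=\min\Big\{\frac1{10},\ \frac\eta2\min_{[0,\tau_0]}y^0\Big\},$$
with $\phi^0:=0$ outside the support of $U$. Then $\phi^0$ is smooth and compactly supported, and $|\partial_y\phi^0|\le L_2$.

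For $|q|\le\delta$, the solution of $x'=\phi^0(\tau,y)$ from $(x,w)=(\pm1+q,0)$ has output $y=\pm y^0+q$. Indeed, this output lies strictly inside the region where $\phi^0=\mp U(\tau)$. Thus, at time $\tau_0$, **both** initial values $1+q$ and $-1+q$ have been carried to $x=q$.

**Step 2: Stretching and splitting in the plane.** Take an annulus in the plane with area-preserving coordinates $(p,q)$, where $p$ is periodic and $|q|\le3$. Choose the coordinates to be Cartesian on the square $[-3,3]^2$. A tubular neighborhood of a long closed curve that has small curvature and a straight piece will do.

Fix the following smooth functions.

- $\beta\ge0$ has support in $(0,1)$ and integral one.
- $\psi=0$ for $p\le4$, $\psi=1-0.9\delta$ for $p\ge5$, and $\psi'>0$ in between.
- $S_1$ is odd and concave on $q\ge0$, with $S_1=1$ for $q\ge1/2$ and $S_1'(q)<S_1'(0)=3$ for $q\ne0$.

For $-3\le p\le6$, let
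$$X_0(p,q):=\big(1-\psi(p)S_1'(q),\ \ \log(1.8)\,\beta(p-3)\,q+\psi'(p)S_1(q)\big).$$
For $6\le p\le7$, interpolate between this field and $(1,0)$. The two differ there only where $|q|<1/2$. On the rest of the annulus let $X_0:=(1,0)$. In particular, $X_0=(1,0)$ on the square.

Follow the orbits that start at $(2,q)$ with $|q|\le\delta$. On $3\le p\le4$, the coordinate $q$ is multiplied by $1.8$. On $4\le p\le6$, the field is Hamiltonian with $H=q-\psi(p)S_1(q)$.

Since $H$ is convex in $q\ge0$, a positive level set of $H$ in the upper half of this strip is a graph over $p$, along which $\dot p=\partial_qH>0$. The lower half is symmetric. The orbit $q=0$ converges to a hyperbolic saddle located where $3\psi(p)=1$. The unstable separatrices of this saddle are the branches of $H=0$ that end at $q=\pm(1-0.9\delta)$.

Thus an orbit with $q\ne0$ travels around the annulus and arrives at the line $x_1=-2$ of the square at height $\operatorname{sgn}q+G(q)$, where
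$$G(q):=1.8\,q-0.9\,\delta\operatorname{sgn}q. \tag{9}$$
Let $\mathcal R$ be the closure of the union of these orbit segments. Near $\mathcal R$ we have $\operatorname{div}X_0=\log(1.8)\beta(p-3)\ge0$.

We need a robust form of this description. There are a neighborhood $N$ of the saddle, with closure in $4<p<5$, and numbers $\eta_0,t_0>0$, such that any curve with $|\dot x-X_0(x)|\le\eta_0$ that starts at $(2,q)$, $|q|\le\delta$, has the following properties.

- **(S1)** Until it arrives at $x_1=-2$, it stays near $\mathcal R$ and spends at most $t_0$ units of time outside $N$.
- **(S2)** If it arrives, it does so at height $\pm1+q^+$ with $|q^+|\le0.91\delta$.
- **(S3)** If $|q|\ge\delta/20$, it arrives within time $t_0$, and $|q^+-G(q)|\le\delta/100$.

To see this, let $N$ be a small square around the saddle, with sides parallel to the eigendirections. By compactness, the orbits of $X_0$ from the initial segment reach the interior of $N$ or the line $x_1=-2$ within a bounded time. Those with $|q|\ge\delta/20$ avoid $N$.

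For small $\eta_0$, a perturbed curve can leave $N$ only through the two sides that are transverse to the unstable direction. The orbits of $X_0$ from these sides follow the unstable separatrices to $x_1=-2$ within a bounded time, and do not return to $N$ on the way. Gronwall's inequality on these bounded time intervals gives (S1)–(S3).

Finally, let $X:=X_0+\eta_1(0,\psi'(p)q)$, where $\eta_1>0$ is so small that $|X-X_0|\le\eta_0/2$. Then $\operatorname{div}X\ge\log(1.8)\beta(p-3)$ near $\mathcal R$, and $\operatorname{div}X$ has a positive lower bound on $N$. Extend $X$ smoothly to the plane, with $X(y)=-y$ for large $|y|$.

**Step 3: Definition of $F$.** From now on, $O(\cdot)$ and $o(1)$ refer to $\mu\to0$ and are uniform over the solutions considered. Let
$$\ell:=2\log(1/\mu),\qquad T:=\mu^{-3/4},\qquad\theta(\tau):=\frac\ell T\,\beta\Big(\frac\tau T\Big),\qquad\kappa:=\ell\mu^{1/2}.$$
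Then $\int\theta=\ell$, and both $\theta$ and $\theta'/\mu$ are $O(\kappa)$. Moreover, $\kappa\ell$, $\kappa^2T$ and $\mu T$ all tend to zero.

Let $S_2$ be smooth, with support in $(-3,3)$ and $S_2(y)=y$ on $[-2,2]$. Define
$$\phi(\tau,y):=-\theta(\tau)S_2(y)+\mu^2\phi^0(\tau-T,\ y/\mu^2)+\theta(\tau-T-\tau_0)S_2(y),$$
$$F(y):=\mu X(y)+\big(0,\ \phi(y_1/\mu,\ y_2)\big). \tag{10}$$
The three terms of $\phi$ act one after another. They compress the two streams, merge them, and undo the compression. The second term of $F$ is supported in the thin strip $0\le y_1\le\mu(2T+\tau_0)$ inside the square. We call this strip the *junction*.

We have $|\partial_y\phi|\le L_2+o(1)$ and $|\partial_\tau\phi|/\mu=O(\kappa)$. Hence $\|DF\|\le L_2+o(1)\le L$ for small $\mu$.

**Step 4: The return map.** Let
$$\Sigma:=\{(x,w):x_1=2,\ |x_2|\le\delta,\ |w|\le2K\mu\},$$
and follow a solution that starts in $\Sigma$. As long as $x$ stays near $\mathcal R$, we have $x'=O(\mu)$, so (6) gives $y-x=O(\mu)$. In the slow time $\mu\tau$ the curve $x$ therefore satisfies $\dot x=X(x)+O(\mu)$, and (S1)–(S3) apply. Suppose that it arrives at $x_1=-2$, at height $\pm1+q^+$.

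In the square we have $x_1'=\mu$. Before the junction we also have $x_2'=0$, for a time of at least $1/\mu$. Apply (6) to the second coordinate, and to the difference between the first coordinate and the steady response to a ramp. After shifting the origin of time, we obtain
$$y_1(\tau)=\mu\tau+O(e^{-\gamma/\mu})\ \text{ in the junction},\qquad x_2(0)=\pm1+q^+,\qquad w_2(0)=O(e^{-\gamma/\mu}).$$
Thus the second coordinate solves $x_2'=\phi(\tau+O(\mu^{-1}e^{-\gamma/\mu}),y_2)$.

We need an estimate for a scalar equation $x'=\vartheta(\tau)y$ with $\vartheta=O(\kappa)$ and $\int|\vartheta|=O(\ell)$. Let $E(\tau):=\exp\int_0^\tau\vartheta$ and $n_0:=|x(0)|+|w(0)|$. We claim that
$$\frac{|w(\tau)|}{E(\tau)}\le Ke^{-\gamma\tau/2}|w(0)|+O(\kappa n_0),\qquad\frac{x(\tau)}{E(\tau)}=x(0)+O(\kappa\ell n_0). \tag{11}$$
Indeed, let $n_1$ be the maximum of $(|x|+|w|)/E$ on the time interval considered. Since $E(s)/E(\tau)\le e^{O(\kappa)(\tau-s)}$ for $s\le\tau$, the bound (6) gives the first estimate with $n_1$ in place of $n_0$. Integrating $(x/E)'=\vartheta(y-x)/E$ gives the second one, again with $n_1$. Together they yield $n_1=O(n_0)+o(n_1)$. Hence $n_1=O(n_0)$, which proves (11).

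We now pass through the three parts of the junction.

- On $[0,T]$ the gain has integral $-\ell+o(1)$. By (11), $x_2(T)=\mu^2(\pm1+q^++o(1))$ and $w_2(T)=o(\mu^2)$.
- On $[T,T+\tau_0]$, divide the second coordinate by $\mu^2$. By Step 1 and continuous dependence, the solution stays in the region where $\partial_y\phi=0$. It ends with $x_2=\mu^2(q^++o(1))$ and $w_2=O(\mu^2)$.
- In the last part the gain has integral $\ell+o(1)$. By (11), the solution ends with $x_2=q^++o(1)$ and $w_2=o(1)$.

These estimates also show that $|y_2|<2$ throughout, which justifies replacing $S_2(y_2)$ by $y_2$.

After the junction, $x'=(\mu,0)$ for a time of at least $1/\mu$. By (6), the solution reaches $x_1=2$ with $|w|<2K\mu$ and $|x_2|<\delta$. Thus every solution from $\Sigma$ either returns to $\Sigma$ or stays near $\mathcal R$ forever. In particular, it is bounded.

On the part of $\Sigma$ where $|x_2|\ge\delta/20$, the return map $\Pi$ is defined and continuous, and the return time is bounded. There the $x_2$-component of $\Pi$ is within $\delta/80$ of $G(x_2)$.

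**Step 5: Proof of (C1).** Let $I_+:=[0.05\delta,0.4\delta]$ and $I_-:=-I_+$, and let $\Sigma_\pm$ be the part of $\Sigma$ with $x_2\in I_\pm$. By (9),
$$G(I_+)=[-0.81\delta,-0.18\delta],\qquad G^2(I_+)=[-0.558\delta,0.576\delta],$$
and $G$ is odd. Hence $\Pi^2=(\Pi^2_q,\Pi^2_w)$ is continuous on $\Sigma_\pm$. Moreover, $\Pi^2_q<-\delta/2$ over the left endpoint of $I_\pm$, and $\Pi^2_q>\delta/2$ over the right endpoint.

We now use a standard covering argument (cf. [22]). Given a periodic sequence of signs $\iota_j$, define a self-map of the product of the sets $\Sigma_{\iota_j}$, over one period, by
$$q_j\mapsto\operatorname{proj}_{I_{\iota_j}}\big(q_j+q_{j+1}-\Pi^2_q(q_j,w_j)\big),\qquad w_j\mapsto\Pi^2_w(q_{j-1},w_{j-1}).$$
By Schauder's theorem it has a fixed point. The endpoint inequalities force each $q_j$ to be an interior point of $I_{\iota_j}$. So the fixed point is a periodic orbit of $\Pi^2$ with itinerary $(\iota_j)$.

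Let $\Lambda$ be the compact set of points whose forward $\Pi^2$-orbit stays in $\Sigma_+\cup\Sigma_-$. The itinerary map is continuous on $\Lambda$ and its image contains all periodic sequences. It is therefore a semiconjugacy onto the full shift on two symbols.

The solutions from $\Lambda$ form a compact forward invariant set without equilibria. Since the return times are bounded, this set has positive entropy, and it contains infinitely many closed orbits. The preimage of an infinite minimal subshift contains a minimal set of $\Pi^2$. This minimal set generates an $\omega$-limit set that is not a closed orbit.

**Step 6: Proof of (C2).** Let $\mathcal U$ be a small neighborhood of the state with $x=(3/2,0)$ and $w=0$, taken in the supremum norm in case (ii). Solutions from $\mathcal U$ move with $x'=(\mu,0)$ until they reach $\Sigma$.

Along such a solution let $J(\tau):=DF(y(\tau))$. Outside the junction $J=O(\mu)$. Inside it $J=O(\kappa)$, because $\partial_y\phi=0$ along the solution in the middle part. Thus $\|J\|\le K_1\kappa$ at all times.

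Consider the solutions of the variational equation whose $w$-component vanishes at $\tau=0$. Collect their $x$- and $y$-components in $2\times2$ matrices $\mathsf X$ and $\mathsf Y$, with $\mathsf X(0)=I$. Then $\mathsf X'=J\mathsf Y$. Write $\mathsf Y=(I+R)\mathsf X$, so that $R(0)=0$. As long as $\|R\|\le1$, the matrix $\mathsf X$ is invertible and
$$\|\mathsf X'(s)\mathsf X(\tau)^{-1}\|\le2K_1\kappa\,e^{2K_1\kappa(\tau-s)}\quad\text{for } s\le\tau.$$
Applying (6) to $s\mapsto\mathsf X(s)\mathsf X(\tau)^{-1}$ gives $R(\tau)=O(\kappa)$. By continuation this holds for all $\tau\ge0$. Liouville's formula now gives
$$(\log\det\mathsf X)'=\operatorname{div}F(y)+O(\kappa\|J\|). \tag{12}$$

Over one passage through the junction, the integral of (12) is $-\ell+\ell+o(1)+O(\kappa^2T)=o(1)$. Outside the junction, the growth rate per unit of slow time is $\operatorname{div}X(x)+o(1)$.

In each round, the solution spends at most $t_0+4$ units of slow time outside $N$. There $\operatorname{div}X\ge0$, and crossing $3\le p\le4$ contributes at least $\frac12\log1.8$. Inside $N$, the divergence has a positive lower bound that does not depend on $\mu$.

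Hence, for a fixed small $\mu$, there are $\chi>0$ and $K_2$ such that $\log\det\mathsf X(\tau)\ge2\chi\tau-K_2$ for all $\tau\ge0$. Since $\|\mathsf X\|^2\ge\det\mathsf X$, this proves (C2). ∎

*Proof of Theorem 6.* Multiplying $a$, $b$ and $1/\varepsilon$ by the same positive constant only rescales time, and does not change $\varepsilon/\varepsilon^*$. So we may assume that $\Gamma(0)=1$. Apply Proposition 8 to filter (i) with $L=\varepsilon$, and let $\varphi:=F/\varepsilon$. This gives a chaotic system (8), and Assumption 1 clearly holds.

The system is a bounded perturbation of the linear system with $F(y)=-\mu y$. For $\mu=0$, each coordinate of this linear system has a simple zero eigenvalue together with the eigenvalues of $M$. For small $\mu>0$ the zero eigenvalue moves to $-\mu+O(\mu^2)$, so the linear system is stable. Hence a large ellipsoid is forward invariant and absorbing.

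Suppose that a solution from $\mathcal U$ converges to an equilibrium or a closed orbit $\mathcal O$. Then $\mathcal O$ has a positive Lyapunov exponent, since otherwise $\limsup t^{-1}\log\|D\Phi_t\|\le0$ along the solution. By the center-stable manifold theorem [23], $\mathcal O$ has an open neighborhood $N_{\mathcal O}$ such that the forward orbits that stay in $N_{\mathcal O}$ lie in a $C^1$ submanifold of positive codimension.

Fix an integer $j$. Every equilibrium, and every closed orbit of period at most $j$, that passes close enough to $\mathcal O$ is contained in $N_{\mathcal O}$. By the Lindelöf property, each of the possible limits $\mathcal O$ is therefore contained in one of countably many such neighborhoods. The initial states in question thus lie in countably many submanifolds of positive codimension. ∎

### C. Delayed Systems

The same dichotomy holds when the fast dynamics is a delay. Let $\nu$ be a probability measure on $[0,1]$ that is not concentrated at $0$, and consider
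$$\dot x(t)=\varphi\Big(\int_0^1x(t-\varepsilon s)\,d\nu(s)\Big),\qquad x\in\mathbb R^2. \tag{13}$$
As before, let $\Gamma(r):=\int e^{rs}d\nu(s)$ and $\varepsilon^*:=\max_{r>0}r/\Gamma(r)=r^*/\Gamma(r^*)$.

**Theorem 9.** *If $\varepsilon L\le\varepsilon^*$, then for every $\varphi$ with Lipschitz constant $L$, system (13) has the Poincaré–Bendixson property and zero entropy on compact invariant sets. If $\varepsilon L>\varepsilon^*$, then (13) is chaotic for some smooth $\varphi$ with Lipschitz constant $L$.*

*Proof.* The second claim is Proposition 8 for filter (ii), with $\varepsilon L$ in place of $L$ and $\varphi:=F/\varepsilon$.

For the first claim, let $\lambda:=r^*/\varepsilon$, so that $\lambda\ge L\Gamma(r^*)$. In the space of continuous functions on $[-\varepsilon,0]$, let $\pi u:=u(0)$ and
$$C:=\{u:e^{\lambda s}|u(s)|\le|u(0)|\text{ for all }s\in[-\varepsilon,0]\}.$$
Let $\xi$ be the difference of two solutions, with history segments $\xi_t$, and let $\rho(t):=e^{\lambda t}|\xi(t)|$.

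Suppose that $\xi_{t_0}\in C$, and let $\bar\rho(t)$ be the maximum of $\rho$ on $[t_0-\varepsilon,t]$. By (13), $\dot\rho\ge\lambda(\rho-\bar\rho)$ for almost all $t\ge t_0$. The function $\bar\rho$ is constant wherever $\rho<\bar\rho$, so Gronwall's inequality gives $\rho=\bar\rho$ for $t\ge t_0$. Thus $C$ is invariant.

Now suppose that $\xi_t\notin C$. Then $\xi_s\notin C$ for all $s\in[0,t]$, so the maximum of $\rho$ on $[-\varepsilon,t]$ is attained in $[-\varepsilon,0]$. This gives (4). Bounded solutions are precompact and Lipschitz for $t\ge\varepsilon$, so Lemma 3 applies. ∎

The next example evaluates the threshold in several basic cases. In each case, the stated condition is necessary and sufficient for every system of the given form to have the Poincaré–Bendixson property. When it fails, some system of that form is chaotic.

**Example 10.**

1. *One fast block.* Let $k=2$, $m=1$ and $M=-d$, with $b,c,d>0$ and a fast block of dimension two. Then $\Gamma(r)=a+bc/(d-r)$, and the condition is
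$$a\varepsilon+2\sqrt{bc\,\varepsilon}\le d.$$

2. *Inertia.* Consider $\varepsilon\ddot y+\dot y=\varphi(y)$ in the plane, where $\varphi$ is $C^1$ with Lipschitz constant $L$. In the variables $x=y+\varepsilon\dot y$ and $z=y$, this is $\dot x=\varphi(z)$, $\varepsilon\dot z=x-z$. Here $\Gamma(r)=L/(1-r)$, and the condition is $\varepsilon L\le1/4$.

3. *A chain of lags.* Let $\dot x=\varphi(z_m)$ and $(\varepsilon/m)\dot z_i=z_{i-1}-z_i$, with $z_0=x\in\mathbb R^2$ and $\varphi$ as above. Then $\Gamma(r)=L(1-r/m)^{-m}$, and the condition is
$$\varepsilon L\le\Big(\frac m{m+1}\Big)^{m+1}.$$

4. *A pure delay.* For $\dot x(t)=\varphi(x(t-\varepsilon))$ in the plane we have $\Gamma(r)=e^r$ in Theorem 9, and the condition is $\varepsilon L\le1/e$.

## IV. Conclusion

For singularly perturbed systems with two slow variables that are described by an irreducible matrix of gain bounds, there is no intermediate regime between a matrix cone and chaos. Up to an explicit threshold, including the threshold itself, a block-diagonal cone of rank two makes every limit set planar. Beyond it, the same bounds allow a horseshoe and a positive Lyapunov exponent on an open set, even when the fast dynamics is linear.

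This is a statement about the class of systems that obey the bounds. The chaotic system depends on $\varepsilon$, and an individual system may remain simple for much larger $\varepsilon$. Our examples use two-dimensional fast blocks. They also rely on the fact that gain bounds lead to a filter with a nonnegative impulse response. An interesting direction for further research is to find the exact threshold for a prescribed linear filter whose impulse response changes sign.
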